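# A gap theorem for logarithmic barriers on complete Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complexity estimates for the geodesic barrier method are governed by $k^2m$, where $k$ is the constant of self-concordance and $m$ is the number of constraints. We study how small $k^2m$ can be on a bounded region containing a ball of radius $r$, in an arbitrary complete noncompact manifold.

For fully self-concordant barriers there is a gap. The optimal value is $1$ on flat Euclidean vector bundles over compact manifolds, and at least $cr$ on every other manifold, with $c>0$ depending on the manifold and the center. Every growth rate $r^\beta$ with $\beta\ge1$ occurs. For barriers that are only self-concordant along geodesics, we prove the same gap in nonpositive curvature. In arbitrary curvature we prove a gap between $1$ and $cr^{1/3}$ for regions comparable to balls.

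**Mathematics Subject Classification:** 90C51, 90C25, 53C21, 53C24.
**Key words:** Riemannian convex programming, barrier parameter, self-concordant function, gap theorem.

## 1 Preliminary Discussion

Udrişte and Bercu [9] analyse the logarithmic barrier algorithm on a bounded feasible region of a complete Riemannian manifold. For fixed parameters of the algorithm, their bound for the number of inner iterations [9, Theorem 14] has order $k^2m$. Neither the manifold nor the size of the region appears in it, and Euclidean balls of every radius allow $k=m=1$. This suggests a question.

*On which complete manifolds can $k^2m$ stay bounded as the region grows, and how slowly can it grow on the others?*

Two definitions of self-concordance are in use. The one in [9] is a condition along geodesics. Hirai, Nieuwboer and Walter [4] bound the whole third covariant derivative and build a path-following theory on this stronger condition, which we call *full* self-concordance. For hyperbolic balls they construct barriers with parameter $O(r^2)$.

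The closest earlier result is due to Criscitiello, Nieuwboer and Walter [2]. Under either definition, they prove a lower bound of order $\sqrt r$ for hyperbolic balls. They extend it to non-flat symmetric Hadamard spaces and, for barriers minimized at the center of the ball, to pinched negative curvature. Their argument, partly inspired by [3], relies on negative curvature.

For full self-concordance we answer the question with no assumption on curvature, symmetry or topology (Theorem 10 and Corollary 14). In particular, if barriers must have positive definite Hessian, then Euclidean space is the only complete noncompact manifold that escapes a linear lower bound. Negative curvature is not needed for the obstruction: on the paraboloid the growth is exactly linear.

Along geodesics, the same gap holds in nonpositive curvature, and its proof settles a question of [2] (Corollary 11). In arbitrary curvature we characterize bounded growth on regions comparable to balls (Theorem 12). All our bounds concern the parameter in the complexity estimates, rather than the number of iterations of a particular run.

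Section 2 defines the growth function. Section 3 compares a barrier, far from the boundary, with a globally defined quadratic function. Section 4 contains the gap theorems and the examples.

## 2 The barrier growth function of a manifold

Let $(M,g)$ be smooth, connected, complete and noncompact. Fix $o\in M$, and let $B(o,r)$ be the open ball. The letters $c,C$ denote positive constants that depend only on $(M,g,o)$ and may change from line to line.

A function $\phi$ on an open set is called convex if $\nabla^2\phi\ge0$. We write $\|X\|_\phi^2=\nabla^2\phi(X,X)$ and $\nabla^3\phi(X,Y,Z)=(\nabla_X\nabla^2\phi)(Y,Z)$.

**Definition 1.** A convex $C^3$ function $\phi$ is *$k$-self-concordant along geodesics* if
$$|\nabla^3\phi(X,X,X)|\le2k\|X\|_\phi^3\quad\text{for all }X.\tag{geo}$$
It is *fully $k$-self-concordant* if
$$|\nabla^3\phi(X,Y,Z)|\le2k\|X\|_\phi\|Y\|_\phi\|Z\|_\phi\quad\text{for all }X,Y,Z.\tag{full}$$

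The symbol $*$ stands for either "geo" or "full". Definition 3 of [9] is normalized differently, but for $k\ge1$ it implies (geo).

**Definition 2.** A *logarithmic barrier of type $(k,m)$* on an open set $\mathcal F^\circ$, in the sense $*$, is a function
$$\phi=-\sum_{\alpha=1}^m\ln(-a_\alpha)$$
that satisfies $(*)$ with a constant $k\ge1$ and tends to $+\infty$ at every boundary point. Here the $a_\alpha$ are negative convex $C^3$ functions on $\mathcal F^\circ$.

The *growth function* $\nu_*(r)\in[1,\infty]$ is the infimum of $k^2m$ over all such barriers on all bounded open sets containing $B(o,r)$.

The objective $f$ is absent because, if $-f/\mu+\phi$ has constant $k$ for all $\mu>0$, then so has $\phi$. We do not require $\mathcal F^\circ$ to be totally convex, although it is so in all our constructions. Clearly $\nu_{\rm geo}\le\nu_{\rm full}$.

By the Cauchy–Schwarz inequality, $F=k^2\phi$ satisfies
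$$dF(X)^2\le\vartheta\,\nabla^2F(X,X)\tag{1}$$
with $\vartheta=k^2m$. It is also $1$-self-concordant and tends to $+\infty$ at the boundary. Any function with these three properties and $\vartheta\ge1$ is called a *$\vartheta$-barrier*.

Conversely, let $F$ be $k$-self-concordant, tend to $+\infty$ at the boundary, and satisfy (1). Then $F$ is a logarithmic barrier of type $(k,m)$ with $m=\lceil\vartheta\rceil$, because the functions $a_\alpha=-e^{-F/m}$ are convex. So, up to rounding, $\nu_*$ is the optimal barrier parameter in the sense of [4], [7], with degenerate Hessians allowed.

**Definition 3.** Let $|\nabla^3u|_{\rm geo}$ be the maximum of $|\nabla^3u(X,X,X)|$ over unit vectors at a point. Let $|\nabla^3u|_{\rm full}$ be the corresponding maximum of $|\nabla^3u(X,Y,Z)|$. We denote by $\mathcal Q_*(M)$ the space of smooth functions on $M$ with $|\nabla^3u|_*\equiv0$.

For a function $F$ defined near $o$, put
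$$P_F(v)=F(o)+dF(v)+\tfrac12\nabla^2F(v,v),\qquad v\in T_oM.$$
Every $u\in\mathcal Q_{\rm geo}(M)$ satisfies $u\circ\exp_o=P_u$. Hence $|u|$ is at most a constant times $(1+d(o,\cdot))^2$.

The next two lemmas are standard (see [7]). We include their short proofs.

**Lemma 4.** *Let $F$ be a $\vartheta$-barrier along geodesics, and let $\gamma$ be a unit speed geodesic with $\gamma(0)\in\mathcal F^\circ$. Let $I$ be the component of $0$ in $\gamma^{-1}(\mathcal F^\circ)$. Put $\varphi=F\circ\gamma$ and $\lambda=\varphi''(0)^{1/2}$.*

*1) On $I$ we have $\varphi''(t)\ge\lambda^2/(1+\lambda|t|)^2$. If $\lambda|t|<1$, then also $\varphi''(t)\le\lambda^2/(1-\lambda|t|)^2$.*

*2) If $T>0$ and $\gamma(T)\notin\mathcal F^\circ$, then $\lambda\ge1/T$.*

*3) If $[0,T)\subset I$, then $\varphi'(0)\le\vartheta/T$.*

*4) If $(-T,T)\subset I$, then $\lambda\le4\vartheta/T$.*

*Proof.* 1) If $\varphi''$ has a zero, it vanishes on $I$ by Gronwall's inequality. Otherwise $(\varphi'')^{-1/2}$ is $1$-Lipschitz.

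2) If $\lambda T<1$, then by 1) the function $\varphi$ stays bounded up to the first exit time, which is impossible.

3) If $\varphi'(0)>0$, then $1/\varphi'$ is positive on $[0,T)$, and by (1) its derivative is at most $-1/\vartheta$.

4) We may assume $\lambda\ge2/T$ and, after reversing $\gamma$, $\varphi'(0)\ge0$. Integrating 1) gives $\varphi'(T/2)\ge\lambda/2$, while 3) gives $\varphi'(T/2)\le2\vartheta/T$. ∎

In particular,
$$B(o,r)\subset\mathcal F^\circ\quad\Longrightarrow\quad\nabla^2F\le(8\vartheta/r)^2g\ \text{ on }B(o,r/2).\tag{2}$$

**Lemma 5.** *If $u\in\mathcal Q_{\rm geo}(M)$ is convex and $b>\inf u$, then $-\ln(b-u)$ is a logarithmic barrier of type $(1,1)$ along geodesics on $\{u<b\}$.*

*Proof.* Along a geodesic put $p=u'/(b-u)$ and $q=u''/(b-u)\ge0$. The second and third derivatives of the barrier are $p^2+q$ and $2p^3+3pq$, and $(2p^3+3pq)^2\le4(p^2+q)^3$. ∎

## 3 Properties of a barrier far from the boundary

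By (2), if $\vartheta/r$ is small, then the Hessian of the barrier is small near $o$. Its third derivative is smaller still, so the barrier is almost quadratic there. The following lemma, in the spirit of Whitney's inequality for polynomial approximation, shows that one fixed ball is enough to produce a quadratic function on the whole of $M$.

Fix a norm on the finite-dimensional space $\mathcal P$ of polynomials of degree at most two on $T_oM$.

**Lemma 6.** *There are $s,C>0$ with the following property. For every $C^3$ function $F$ on $B(o,s)$ there is $u\in\mathcal Q_*(M)$ such that*
$$\|P_F-P_u\|\le C\eta,\qquad\text{where }\ \eta=\sup_{B(o,s)}|\nabla^3F|_*.$$

*Proof.* In each case we give a family of linear maps $\ell$ on $\mathcal P$ with two properties.

(a) Their common kernel is contained in $\{P_u:u\in\mathcal Q_*(M)\}$.

(b) For each $\ell$ there are $s_\ell$ and $C_\ell$, independent of $F$, such that $|\ell(P_F)|\le C_\ell\eta$ whenever $s\ge s_\ell$.

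This suffices. Since $\dim\mathcal P<\infty$, finitely many maps $\ell_i$ have the same common kernel as the whole family. The distance from $P$ to that kernel is at most $C\max_i|\ell_i(P)|$, and we take $s=\max_is_{\ell_i}$.

*The case "full".* On the bundle $\mathbf R\oplus T^*M\oplus S^2T^*M$, whose fiber at $o$ is $\mathcal P$, consider the usual prolongation connection
$$\mathcal D_X(f,\xi,h)=\big(Xf-\xi(X),\ \nabla_X\xi-h(X,\cdot),\ \nabla_Xh\big).$$
Its parallel sections are the triples $(u,du,\nabla^2u)$ with $\nabla^3u=0$. Take $\ell=\tau-\mathrm{id}$, where $\tau$ runs over the parallel transports along loops at $o$. A vector fixed by every $\tau$ extends to a parallel section, which gives (a).

Moreover, $\mathcal D(F,dF,\nabla^2F)=(0,0,\nabla^3F)$. Variation of constants along the loop gives (b), as soon as the loop lies in $B(o,s)$.

*The case "geo".* For every geodesic $\gamma$, of any speed including zero, and all $v_0,\dots,v_3\in T_oM$ with $\exp_ov_j=\gamma(j)$, put
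$$\ell(P)=P(v_3)-3P(v_2)+3P(v_1)-P(v_0).$$
Suppose that $s>\max|v_j|$ and $\gamma([0,3])\subset B(o,s)$. Taylor's formula gives
$$|F(\gamma(j))-P_F(v_j)|\le\eta|v_j|^3/6.$$
The third difference of $F\circ\gamma$ is at most $\eta|\dot\gamma|^3$ in absolute value. This proves (b).

Now let all these maps vanish on $P$. Taking $\gamma$ constant and $v_1=v_2=v_3$, we see that $P$ is constant on the fibers of $\exp_o$. Thus $P=u\circ\exp_o$ for a function $u$ on $M$. It is continuous, since by the Hopf–Rinow theorem $\exp_o$ is a quotient map between closed balls of equal radius.

Along each geodesic all third differences of $u$ vanish, so $u$ is a polynomial of degree at most two there.

It remains to see that $u$ is smooth. This is clear near $o$. Given $y\in M$, choose a smooth vector field $Y$ near $y$ with $\exp_yY(y)=o$, and three distinct numbers $t_j$ close to $1$. Lagrange interpolation gives constants $b_j$ with
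$$u(z)=\sum_{j=1}^3b_j\,u\big(\exp_z(t_jY(z))\big),$$
and the right side is smooth near $y$. Hence $u\in\mathcal Q_{\rm geo}(M)$ and $P=P_u$, which is (a). ∎

**Theorem 7.** *Suppose that $\mathcal Q_*(M)$ contains only constants. Then every $\vartheta$-barrier in the sense $*$, on an open set $\mathcal F^\circ\ne M$ containing $B(o,r)$, satisfies $\vartheta\ge cr$. The set need not be bounded.*

*Proof.* Let $F$ be the barrier, take $s$ from Lemma 6, and put $\varepsilon=8\vartheta/r$. We must bound $\varepsilon$ from below, so we may assume $\varepsilon\le1/(2s+2)$. Then $r\ge16(s+1)$.

Let $\Lambda$ be the supremum of $\nabla^2F(X,X)$ over unit vectors at points of $B(o,s)$. By (2), $\Lambda\le\varepsilon^2$. Some geodesic from $o$ leaves $\mathcal F^\circ$, so $\Lambda>0$ by Lemma 4, part 2).

Self-concordance gives $|\nabla^3F|_*\le2\Lambda^{3/2}$ on $B(o,s)$. The function $u$ of Lemma 6 is constant, so
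$$|dF(o)|+|\nabla^2F(o)|\le C\Lambda^{3/2}.$$
Along a unit speed geodesic from $o$, Lemma 4, part 1), gives $0\le\varphi''\le4\varphi''(0)$ on $[0,s+1]$. Therefore
$$|F-F(o)|\le C\Lambda^{3/2}\quad\text{on }B(o,s+1).$$

Along any unit speed geodesic starting in $B(o,s)$, the same lemma gives $\varphi''\ge\varphi''(0)/4$ on $[-1,1]$. Hence
$$\varphi''(0)\le4\big(\varphi(1)-2\varphi(0)+\varphi(-1)\big)\le C\Lambda^{3/2}.$$
Taking the supremum, we find $\Lambda\le C\Lambda^{3/2}$. Since $\Lambda>0$, it follows that $\varepsilon\ge\Lambda^{1/2}\ge1/C$. ∎

To apply Theorem 7 we must remove the quadratic functions. Let $N=\widetilde N/\Gamma$ be a connected complete manifold, possibly a point, with universal cover $\widetilde N$. A *flat bundle over $N$* is a quotient $(\widetilde N\times\mathbf R^l)/\Gamma$ of the Riemannian product, where $l\ge0$ and $\Gamma$ acts on $\mathbf R^l$ by orthogonal linear maps. The base itself need not be flat. It is a closed totally geodesic submanifold of the bundle, namely the zero section.

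We use two classical results.

- De Rham's theorem [5, Chapter IV]: a complete simply connected manifold splits as a Riemannian product along any parallel orthogonal splitting of its tangent bundle.
- Tashiro's theorem [8]: a connected complete manifold carrying a function with Hessian $bg$, for a constant $b>0$, is Euclidean.

**Lemma 8.** *Every connected complete manifold is a flat bundle over a manifold $N$ for which $\mathcal Q_{\rm full}(N)$ contains only constants.*

*Proof.* A flat bundle over a flat bundle over $N$ is a flat bundle over $N$. By induction on the dimension, it is enough to show that a manifold with a nonconstant $u\in\mathcal Q_{\rm full}$ is a flat bundle with $l\ge1$.

The Hessian operator $S$ of $u$ is parallel. If $S\neq0$, put $w=|du|^2$, whose Hessian operator is $2S^2$. If $S=0$, put $w=u^2$, whose Hessian is $2\,du\otimes du$. In both cases $w\ge0$, and $\nabla^2w$ is parallel, positive semidefinite and nonzero.

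The universal cover splits along the eigenspaces of $\nabla^2w$. By Tashiro's theorem, the factors with positive eigenvalue are Euclidean. So the cover is $\widetilde N\times\mathbf R^l$, with $l\ge1$ and $\widetilde N$ tangent to the kernel.

Along geodesics tangent to $\widetilde N$, the function $w$ is affine and nonnegative, hence constant. Thus $w$ is a strictly convex quadratic polynomial on $\mathbf R^l$, and we place the origin at its minimum. Deck transformations preserve $w$, hence also the splitting and the set $\widetilde N\times\{0\}$. They therefore act orthogonally on $\mathbf R^l$, and freely and properly discontinuously on $\widetilde N$. ∎

The next proof adapts the classical argument for bounded Killing vector fields.

**Lemma 9.** *On a connected complete manifold of nonpositive sectional curvature, $\mathcal Q_{\rm geo}=\mathcal Q_{\rm full}$.*

*Proof.* Let $u\in\mathcal Q_{\rm geo}$ have Hessian operator $S$. Along a geodesic, $H(\dot\gamma)=g(S\dot\gamma,\dot\gamma)$ is constant and equals $\lim_{t\to\infty}2u(\gamma(t))/t^2$. Since $u$ grows at most quadratically, $S$ is bounded.

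Regard $H$ as a function on the cotangent bundle. It is a first integral of the geodesic flow, so its Hamiltonian vector field is invariant under that flow. The projection of this field along a geodesic, namely $Y=2S\dot\gamma$, is therefore a Jacobi field.

The function $|Y|^2$ is bounded on $\mathbf R$, and $(|Y|^2)''\ge2|Y'|^2$. Hence $Y'=0$, which means $\nabla^3u(X,X,Z)=0$ for all $X,Z$. Polarizing $\nabla^3u(X,X,X)=0$ gives
$$\nabla^3u(Z,X,X)=-2\nabla^3u(X,X,Z)=0.$$
Since $\nabla^3u$ is symmetric in its last two arguments, it vanishes. ∎

## 4 Growth analysis of the complexity parameter

**Theorem 10.** *Let $M$ be connected, complete and noncompact.*

*1) If $M$ is a flat bundle over a compact manifold, then $\nu_{\rm full}(r)=\nu_{\rm geo}(r)=1$ for all $r>0$.*

*2) Otherwise $\nu_{\rm full}(r)\ge cr$ for all $r>0$. If, in addition, $M$ has nonpositive sectional curvature, then $\nu_{\rm geo}(r)\ge cr$.*

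*Proof.* 1) The norm $|x|$ on $\mathbf R^l$ descends to $M$, and the bounded sets $\{|x|<b\}$ exhaust $M$. By Lemma 5, $-\ln(b^2-|x|^2)$ has type $(1,1)$ along geodesics. It depends only on the Euclidean factor, so its third derivative is symmetric. For a symmetric trilinear form, (geo) implies (full) with the same constant [7, Appendix 1].

2) The base $N$ given by Lemma 8 is noncompact. Fix $o'\in N$, and let $F$ be a full $\vartheta$-barrier on a bounded set $\mathcal F^\circ\supset B(o,r)$, with $r>d(o,o')$.

Since $N$ is totally geodesic, $F$ restricts to a full $\vartheta$-barrier on $\mathcal F^\circ\cap N$. This is a proper subset of $N$, and it contains the ball of $N$ with center $o'$ and radius $r-d(o,o')$. Theorem 7, applied to $N$, gives $\vartheta\ge c\,(r-d(o,o'))$. Together with $\vartheta\ge1$, this proves the claim for all $r$.

If $M$ has nonpositive curvature, then so has $N$. By Lemma 9, $\mathcal Q_{\rm geo}(N)$ contains only constants, and the same argument applies along geodesics. ∎

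**Corollary 11.** *1) Suppose that $M$ is not a Euclidean space. Then every full $\vartheta$-barrier with positive definite Hessian, on a bounded set containing $B(o,r)$, satisfies $\vartheta\ge cr$.*

*2) Let $M$ be a Hadamard manifold without Euclidean factor. Then every $\vartheta$-barrier along geodesics, on any open set $\mathcal F^\circ\neq M$ containing $B(o,r)$, satisfies $\vartheta\ge cr$.*

*Proof.* 1) By Theorem 10, only flat bundles over a compact $N$ of positive dimension remain. If $N\subset\mathcal F^\circ$, the Hessian cannot be positive definite at a maximum point of $F|_N$. So such barriers exist only for bounded $r$.

2) By Lemmas 8 and 9, $\mathcal Q_{\rm geo}(M)$ contains only constants. Apply Theorem 7. ∎

For proper horospherically convex subsets of the hyperbolic plane that contain a ball of radius $r$, a bound of order $\sqrt r$ is proved in [2, Corollary 1.6]. The authors ask whether it extends to geodesically convex sets. Part 2) shows that it does, with order $r$. By homogeneity, the constant does not depend on the center.

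Along geodesics and in arbitrary curvature, we have the following alternative.

**Theorem 12.** *Let $M$ be connected, complete and noncompact.*

*1) Suppose that some $u\in\mathcal Q_{\rm geo}(M)$ tends to $+\infty$ at infinity. Then there is $L$ such that, for every $r\ge1$, some region with $B(o,r)\subset\mathcal F^\circ\subset B(o,Lr)$ carries a logarithmic barrier of type $(1,1)$ along geodesics.*

*2) Otherwise, every $\vartheta$-barrier along geodesics on a region with $B(o,r)\subset\mathcal F^\circ\subset B(o,R)$ satisfies*
$$\vartheta\ge c\,r\,R^{-2/3}.$$

*Proof.* Let $\mathcal R\subset T_oM$ be the nonempty compact set of unit vectors that generate minimizing rays. We first claim that if $u\in\mathcal Q_{\rm geo}(M)$ and $\nabla^2u(v,v)>0$ on $\mathcal R$, then
$$\liminf_{y\to\infty}\frac{u(y)}{d(o,y)^2}>0.\tag{3}$$
Indeed, let $y_j=\exp_o(t_jv_j)$, with $|v_j|=1$ and $t_j=d(o,y_j)\to\infty$. Along a subsequence $v_j\to v\in\mathcal R$, and then $u(y_j)/t_j^2\to\frac12\nabla^2u(v,v)$.

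1) The function $u$ is bounded below. On each geodesic it is therefore either constant or a strictly convex quadratic polynomial. It is not constant on a ray, so (3) holds. Thus $u$ is convex and comparable to $d(o,\cdot)^2$ at infinity. Apply Lemma 5, with $b$ a large fixed multiple of $r^2$.

2) Take $s$ from Lemma 6. If $r<2s$, the claim follows from $R\ge r$ and $\vartheta\ge1$. Let $r\ge2s$ and $\varepsilon=8\vartheta/r$.

By (2), $|\nabla^3F|_{\rm geo}\le2\varepsilon^3$ on $B(o,s)$. By Lemma 4, part 2), $\nabla^2F(v,v)\ge R^{-2}$ on $\mathcal R$. Lemma 6 now gives $u\in\mathcal Q_{\rm geo}(M)$ with
$$\nabla^2u(v,v)\ge R^{-2}-C\varepsilon^3\quad\text{on }\mathcal R.$$
By (3) and the hypothesis, the right side cannot be positive. Hence $\varepsilon\ge cR^{-2/3}$. ∎

For $R$ proportional to $r$, part 2) gives the order $r^{1/3}$. Theorems 7 and 10 improve this to $r$ when $\mathcal Q_{\rm geo}(M)$ contains only constants or the curvature is nonpositive. We do not know whether the improvement holds in all the remaining cases.

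We now show that Theorem 10 is sharp. The lower bound below combines the Ricci identity, whose relevance to self-concordance is pointed out in [4], with an extremal point on a circle, a device also used in [2], [3].

**Theorem 13.** *Let $g=dt^2+J(t)^2d\omega^2$, $0\le t<\infty$, be a smooth metric on $\mathbf R^2$ in polar coordinates about $o$. Assume that $J'>0$, and that $\sigma=J'/J$ satisfies $|\sigma'|\le C\sigma^2$ for $t\ge1$. Then, for $r\ge2$,*
$$\frac r{32}\int_0^{r/2}\Big(\frac{J''}{J'}\Big)^2dt\ \le\ \nu_{\rm full}(r)\ \le\ Cr\Big(1+\int_1^r\sigma^2dt\Big).$$
*The upper bound is given by a barrier on $B(o,r)$ with positive definite Hessian.*

*Proof.* We use the orthonormal frame $n=\partial_t$, $e=J^{-1}\partial_\omega$. It satisfies
$$\nabla_nn=\nabla_ne=0,\qquad\nabla_en=\sigma e,\qquad\nabla_ee=-\sigma n.$$
The curvature is $K=-J''/J$.

*The lower bound.* Let $F$ be a full $\vartheta$-barrier on a bounded set containing $B(o,r)$. For $0\le t<r$ put $\Phi(t)=\max_\omega F(t,\omega)$. This function is convex. Convexity of $F$ on the geodesics through $o$ gives $\Phi\ge\Phi(0)$, so $\Phi$ is nondecreasing.

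Fix $t\in(0,r)$ and a point $y$ at which the maximum is attained. By Lemma 4, part 2), $F$ is strictly convex along radial rays. Since $F(y)\ge F(o)$, we get $F_t(y)>0$. At $y$ we also have
$$\nabla^2F(e,e)=J^{-2}F_{\omega\omega}+\sigma F_t\le\sigma F_t.$$
The Ricci identity and (full) give, at $y$,
$$|K|F_t=|\nabla^3F(n,e,e)-\nabla^3F(e,n,e)|\le4\sqrt{F_{tt}}\;\sigma F_t.$$
Hence $F_{tt}(y)\ge q(t)$, where $q=\frac1{16}(J''/J')^2$.

So at each $t$ the function $\Phi$ is touched from below by a $C^2$ function whose second derivative there is at least $q(t)$. It follows that $\Phi-Q$ is convex, where $Q''=q$. Thus the left derivative of $\Phi$ at $r/2$ is at least $\int_0^{r/2}q\,dt$.

This left derivative is at most $F_t(y)$, for a maximum point $y$ on the circle $t=r/2$. By Lemma 4, part 3), $F_t(y)\le2\vartheta/r$. The lower bound follows.

*The upper bound.* Fix a smooth function $\Psi(t)$ with $\Psi''>0$, with $\Psi=t^2/2$ on $[0,1]$, and with $\Psi''=\sigma^2$ for $t\ge2$. On $B(o,r)$ put
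$$F=\Psi+p\psi,\qquad\psi=-\ln(r^2-t^2),\qquad p=r\Psi'(r)\ge1.$$
The Hessian of $F$ is diagonal, with positive entries $A=F''$ and $E=\sigma F'$. Up to symmetry in the last two arguments, the only components of $\nabla^3F$ that can be nonzero are
$$\nabla^3F(n,n,n)=A',\quad\nabla^3F(n,e,e)=E\Big(\frac A{F'}+\frac{\sigma'}\sigma\Big),\quad\nabla^3F(e,n,e)=E\Big(\frac A{F'}-\sigma\Big).$$
Since $|\sigma'/\sigma|\le C\sigma$, condition (full) holds for $t\ge1$, with a constant independent of $r$, once we know that
$$|A'|\le CA^{3/2},\qquad\sigma^2\le CA,\qquad A\le C(F')^2.$$

The first inequality holds for each of $\Psi$ and $p\psi$, and hence for their sum. The second follows from $A\ge\Psi''$. For the third, note that $\Psi'\ge1$ for $t\ge1$, and that for $t\geq2$
$$\sigma(t)\le\sigma(2)+C\int_2^t\sigma^2\le C\Psi'(t).$$
Thus $\Psi''\le C(\Psi')^2$ for $t\ge1$. In the same range,
$$p\psi''=p\psi'/t+p(\psi')^2\le2(F')^2.$$

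On the disc $t\le1$, write $F=\chi(w)$, where $w=t^2$ is smooth and has positive definite Hessian. Here $\chi'\ge1/2$, and both $\chi''$ and $\chi'''$ lie in $[0,\chi']$. Hence $\nabla^2F\ge c\chi'g$ and $|\nabla^3F|_{\rm full}\le C\chi'$. So (full) holds on all of $B(o,r)$, with a constant $k$ independent of $r$.

Finally, $\Psi'\le p/r$, $(\psi')^2\le\psi''$ and $\psi''\ge2/r^2$. Therefore
$$(F')^2\le\frac{2p^2}{r^2}+2p^2(\psi')^2\le3p^2\psi''\le3pA.$$
Thus $F$ is a logarithmic barrier of type $(k,\lceil3p\rceil)$, and $p\le Cr(1+\int_1^r\sigma^2dt)$. ∎

We write $\asymp$ for equality up to constant factors as $r\to\infty$.

**Corollary 14.** *1) There is a connected complete noncompact manifold with $\nu_{\rm full}(r)\asymp r^\beta$ if and only if $\beta=0$ or $\beta\ge1$. Each of these exponents occurs on a Hadamard surface.*

*2) On the paraboloid of revolution, $\nu_{\rm full}(r)\asymp r$.*

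*3) On the surface with $J=t/\sqrt{1+t^2}$ we have $\nu_{\rm geo}(r)=1$ and $\nu_{\rm full}(r)\ge cr$. So the ratio of the optimal parameters under the two definitions can be unbounded on a single surface.*

*Proof.* 1) Theorem 10 excludes all other exponents, and the Euclidean plane gives $\beta=0$. For $\delta>0$ define $J$ by
$$J(0)=0,\qquad J'(t)=\exp\big((1+t^2)^{\delta/2}-1\big).$$
This is an odd smooth function with $J'(0)=1$, convex for $t\ge0$. It therefore defines a Hadamard surface.

Put $\kappa=J''/J'$. Then $\kappa\sim\delta t^{\delta-1}$ and $(1/\kappa)'\to0$. L'Hôpital's rule gives $J\sim J'/\kappa$, that is, $\sigma\sim\kappa$. Hence $(1/\sigma)'=1-\kappa/\sigma\to0$, and Theorem 13 applies. It gives $\nu_{\rm full}(r)\asymp r$ for $\delta<1/2$, and $\nu_{\rm full}(r)\asymp r^{2\delta}$ for $\delta>1/2$.

2) For the surface $2z=x^2+y^2$ we have $J'=(1+J^2)^{-1/2}$. So $(1/\sigma)'=(1+2J^2)/(1+J^2)$ lies in $[1,2]$. Thus $|\sigma'|\le2\sigma^2$ and $\sigma\le1/t$. Since $J''\not\equiv0$, both bounds in Theorem 13 are linear.

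3) Here $J^{-2}=t^{-2}+1$. Along a unit speed geodesic with Clairaut constant $h=J^2\dot\omega$ we have
$$\dot t^2+h^2/t^2=1-h^2,\qquad\ddot t=h^2/t^3.$$
The second derivative of $t^2$ along the geodesic is therefore the constant $2(1-h^2)\ge0$. Lemma 5 gives $\nu_{\rm geo}(r)=1$. The surface is noncompact and not flat, so it is not a flat bundle over a compact manifold. Theorem 10 gives $\nu_{\rm full}(r)\ge cr$. ∎

The surface in part 3) is the Cheeger deformation [1] of the plane. Tensor fields that are polynomial along geodesics also occur in the study of Killing tensors on product manifolds [6].
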